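# Polya Trees in Two Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

A Polya tree prior on the unit interval is built from expansions to some base, yet a Ferguson distribution (Dirichlet process) is a Polya tree prior in every base. We ask which other priors can conceal their base. Among priors under which every interval has positive mass, only Ferguson distributions and degenerate priors split mass independently in two coprime bases. If $a$ and $b$ have no common power, a Polya tree prior in base $a$ whose urn proportions are bounded below is either concentrated on discrete distributions or singular to every prior which splits mass independently in base $b$. When the urns are symmetric and depend only on the level, singularity fails exactly when the prior is equivalent to a Ferguson distribution. The bound on the proportions cannot be dropped: if colors may be absent, there is a prior on absolutely continuous distributions which is a Polya tree prior in both bases.

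*AMS 2020 subject classification.* Primary 60G57. Secondary 60G30, 60G09, 62E10.

## 1. Introduction

Mauldin, Sudderth and Williams (1990) generate a point of the unit interval one digit at a time, by drawing from a tree of Polya urns. The number of colors is the base of the expansion, and it may be any integer $a\ge2$. The resulting priors can be concentrated on continuous distributions. They also include the distributions of Ferguson (1973), which are concentrated on discrete distributions and can be obtained in every base. Must a prior give away its base in order to be continuous?

Say that a prior *splits in base $a$* if the proportions in which the $a$-adic intervals pass their mass to their children are independent. Polya tree priors are those for which the proportions are Dirichlet. Until section 7 we assume that every interval receives positive mass almost surely. Two bases are *independent* if no positive power of one is a power of the other.

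The first question is whether two constructions can give the same prior. A prior which splits in two coprime bases is a Ferguson distribution or is degenerate (Theorem 3.1). A prior which is a Polya tree prior in two independent bases is a Ferguson distribution (Theorem 3.2).

Unequal priors may still be impossible to tell apart from one realization, so our main concern is mutual singularity. Let $a$ and $b$ be independent. Let $Q$ split in base $a$, with mean proportions bounded below, and suppose that $Q$ fails to be singular to some prior which splits in base $b$. Then the continuous part of the random distribution is absolutely continuous with respect to the predictive distribution (Theorem 5.1). If $Q$ is a Polya tree prior, there is no continuous part at all (Theorem 6.1). If, moreover, each urn at level $n-1$ holds $u_n$ balls of every color, then singularity fails if and only if
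$$\sum_n a^n(a^nu_n-\alpha)^2<\infty\quad\text{for some }\alpha>0,$$
and in that case $Q$ is equivalent to a Ferguson distribution (Theorem 6.2). Some condition on the proportions is needed. Once colors may be absent, a single prior on absolutely continuous distributions can come from both bases (Theorem 7.1).

Doksum (1974) showed that, with trivial exceptions, only Ferguson distributions are tailfree for *every* sequence of partitions; see also Fabius (1973). With independence at every node, Theorem 3.1 needs just two sequences. For finite probability vectors there are characterizations by two partitions, due to Geiger and Heckerman (1997) and Sakowicz and Wesołowski (2014).

The closest work on change of base is by Molchan (2003). He showed, under certain restrictions, that a cascade measure with identically distributed positive generators in each of two independent bases is Lebesgue measure. His cascades need not conserve mass, so his theorem is not contained in ours. Here the splitting laws may vary from node to node, and the main conclusions concern singularity rather than inequality. Singularity of priors built on the same tree was studied by Freedman (1966) and Dubins and Freedman (1967). On a single tree the theorem of Kakutani (1948) applies, but two bases do not supply a common system of independent coordinates. The prototype for results about independent bases is the theorem of Cobham (1969) on automata.

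Section 2 contains definitions and a criterion for discreteness. Section 3 treats equality of priors. Section 4 shows that nonsingular priors nearly agree inside most small intervals, and sections 5 and 6 draw the consequences. The example is in section 7, and section 8 has some remarks.

## 2. Splitting priors and their posteriors

An *$a$-cell of level $n$* is an interval $[ia^{-n},(i+1)a^{-n})\subset[0,1)$. The one containing $x$ is $I_n(x)$. A cell has $a$ *children* at the next level, which meet at its $a-1$ *division points*. For a measure $\theta$, write $\theta_I=\theta(\,\cdot\cap I)/\theta(I)$. Lebesgue measure is denoted by $|\cdot|$.

**Definition.** A prior $Q$ *splits in base $a$* if it is the law of a random probability measure $\theta$ on $[0,1)$ such that
$$\theta(L)=\theta(I)V_I(L)$$
for each $a$-cell $I$ and each child $L$ of $I$, where the $V_I$ are independent random probability vectors.

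Given $\theta$, let $X_1,X_2,\dots$ be independent with distribution $\theta$. The *predictive distribution* $m=E\theta$ is the law of $X_1$, and $E\theta_I=m_I$ for every $a$-cell $I$. Call $Q$ *balanced* if there is a $p>0$ such that $m_I(L)\ge p$ whenever $L$ is a child of $I$.

The prior is a *Polya tree prior* if each $V_I$ is Dirichlet. Its parameters are written $u(L)$, where $L$ runs over the children of $I$, and their sum is $s(I)$. Thus $m_I(L)=u(L)/s(I)$. For $a=2$, balance is condition (5.2) of Mauldin, Sudderth and Williams (1990). The Ferguson distribution with parameter measure $\mu$ is the case $u(L)=\mu(L)$. Hence a Polya tree prior is a Ferguson distribution exactly when
$$u(L)=s(L)\quad\text{for every cell }L\ne[0,1).\tag{2.1}$$

If a prior splits in some base and $J$ is a cell for that base, then
$$\theta_J\text{ is independent of the restriction of }\theta\text{ to }[0,1)\setminus J.\tag{2.2}$$
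Notice that this restriction determines $\theta(I)$ for every $I\supset J$.

The next two lemmas do not need the assumption that intervals have positive mass. They are standard size-biasing arguments, as in Kahane and Peyrière (1976).

**Lemma 2.1.** *Let $Q$ split in base $a$. For $m$-almost every $x$, the $V_I$ are independent given $X_1=x$. The law of $V_{I_n(x)}$ is reweighted in proportion to its coordinate $V_{I_n(x)}(I_{n+1}(x))$, and the other laws are unchanged.*

*Proof.* Conditioning on $X_1\in I$ multiplies the joint law by $\theta(I)/m(I)$, which has one factor for each ancestor of $I$. So any finite collection of the vectors has the stated law given $I_n(X_1)$, once $n$ is large. Let $n\to\infty$. □

Write $I_n=I_n(x)$ and put
$$p_n=m_{I_n}(I_{n+1}),\qquad d_n=E\,V_{I_n}(I_{n+1})^2/p_n^2,$$
the expectation being under the prior. Then $1\le d_n\le1/p_n$. Consider the conditions
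$$\text{(A)}\quad\sum(1-p_nd_n)<\infty,\qquad\qquad\text{(B)}\quad\sum(d_n-1)<\infty.$$

**Lemma 2.2.** *If (A) holds for $m$-almost every $x$, then $\theta$ is almost surely discrete. If (B) does, then $\theta\ll m$ almost surely. If almost every $x$ satisfies one or the other, then the continuous part of $\theta$ is almost surely absolutely continuous with respect to $m$.*

*Proof.* Given $X_1=x$, the ratios $U_n=\theta(I_{n+1})/\theta(I_n)$ are independent and positive, with means $p_nd_n$. Under (A), $\sum(1-U_n)<\infty$, so $\theta\{x\}=\prod U_n>0$. Under (B), the conditional means $\prod_{j<n}d_j$ of $\theta(I_n)/m(I_n)$ are bounded, so this ratio has a finite lower limit by Fatou's lemma.

The pair $(\theta,X_1)$ has law $Q(d\theta)\theta(dx)$. Also, $\theta(I_n(x))/m(I_n(x))\to\infty$ almost everywhere for the part of $\theta$ singular to $m$. All three assertions follow. □

## 3. Priors which split in two bases

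Let $Q$ split in base $a$. For an $a$-cell $I$ and intervals $A,B\subset I$, set
$$r_I(A,B)=\frac{E[\theta_I(A)\theta_I(B)]}{E\theta_I(A)\,E\theta_I(B)},$$
and write $r$ for $r_{[0,1)}$. If $S\subset I$ is a cell in any base in which $Q$ splits, then (2.2) gives
$$r_I(A,B)=r_I(S,B)\quad\text{for }A\subset S,\ B\subset I\setminus S.\tag{3.1}$$
If $S\subset I$ is an $a$-cell, it also gives
$$r_I(A,B)=r_I(S,S)\,r_S(A,B)\quad\text{for }A,B\subset S.\tag{3.2}$$

Let $\gamma(I)$ be the value of $r_I$ at the first and last children of $I$. For a division point $z$ of $I$, let $K_z$ and $K_z'$ be the grandchildren of $I$ immediately to the left and right of $z$. Define
$$e(I)=\max|r_I(K_z,B)-r_I(K_z',B)|,$$
where the maximum is over division points $z$ and grandchildren $B\ne K_z,K_z'$.

**Lemma 3.1.** *For distinct children $L,L'$ of $I$,*
$$|r_I(L,L')-\gamma(I)|\le a\,e(I),\qquad|r_I(L,L)\gamma(L)-\gamma(I)|\le a\,e(I).$$

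*Proof.* Move the left member of the pair to the first position, and the right member to the last, one step at a time. By (3.1) each step changes $r_I$ by at most $e(I)$. This proves the first inequality with $a-2$ in place of $a$.

Suppose $L$ has a right neighbor $L'$ among the children, meeting it at $z$. Let $B$ be the first child of $L$. Then $r_I(K_z,B)=r_I(L,L)\gamma(L)$ by (3.2), while $r_I(K_z',B)=r_I(L,L')$ by (3.1). The second inequality follows. For the last child, use its left neighbor. □

**Theorem 3.1.** *If $a$ and $b$ are coprime, a prior which splits in both bases is a Ferguson distribution or is concentrated on one measure. This is false whenever $a$ and $b$ are not coprime.*

*Proof.* Suppose the bases are coprime. A division point $z$ of an $a$-cell $I$ is not a $b$-adic rational, so it is interior to a $b$-cell $J\subset K_z\cup K_z'$. For a grandchild $B\ne K_z,K_z'$, four applications of (3.1) give
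$$r_I(K_z,B)=r_I(J\cap K_z,B)=r_I(J,B)=r_I(J\cap K_z',B)=r_I(K_z',B).$$
Thus $e(I)=0$ for all $I$.

Put $g(I)=r(I,I)\gamma(I)$. By Lemma 3.1 and (3.2), $g$ has the same value at a cell and at its children, so it is a constant $\gamma>0$. Moreover $r(A,B)=\gamma$ for all disjoint $a$-cells $A,B$. The law of $(X_1,X_2)$ therefore differs from $\gamma\,m\times m$ by a signed measure on the diagonal, whose marginal must be $(1-\gamma)m$. In particular,
$$\operatorname{Var}\theta(A)=(1-\gamma)m(A)(1-m(A)).$$
So $\gamma\le1$, and $\theta=m$ almost surely if $\gamma=1$.

Otherwise write $\gamma=\alpha/(\alpha+1)$, and call $\alpha m$ the parameter of $Q$. Given $X_1=x$, the law of $X_2$ is $\gamma m+(1-\gamma)\delta_x$. By Lemma 2.1, almost every posterior again splits in both bases, and so has its own constant $\gamma_x$. Hence the law of $X_3$ given $(X_1,X_2)=(x,y)$ is
$$\gamma_x\gamma\,m+\gamma_x(1-\gamma)\delta_x+(1-\gamma_x)\delta_y.$$
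By exchangeability this is symmetric in $x,y$ for $m\times m$-almost every pair. When $x\ne y$, the three measures are linearly independent, so $\gamma_x=\gamma_y$ and $\gamma_x(1-\gamma)=1-\gamma_y$. Therefore $\gamma_x=(\alpha+1)/(\alpha+2)$ almost everywhere, and the posterior has parameter $\alpha m+\delta_x$.

By induction, the law of $X_{n+1}$ given the past is $(\alpha m+\sum_{i\le n}\delta_{X_i})/(\alpha+n)$. Blackwell and MacQueen (1973) showed that the de Finetti measure of this sequence is the Ferguson distribution with parameter $\alpha m$. (Linear prediction rules were used to characterize Ferguson distributions by Lo (1991).)

If $d>1$ divides both bases, cut $[0,1)$ into $d$ equal intervals. Give each one mass $1/d$, and distribute these masses by independent Ferguson distributions. This prior splits in both bases and is of neither of the stated types. □

**Theorem 3.2.** *If $a$ and $b$ are independent, a prior which is a Polya tree prior in both bases is a Ferguson distribution. This is false whenever $a$ and $b$ are not independent.*

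*Proof.* For a Polya tree, $r_I(L,L')=s(I)/(s(I)+1)$ for all distinct children. So, off the diagonal, the law of $(X_1,X_2)$ has density $g(I)$ with respect to $m\times m$, where $I$ is the smallest $a$-cell containing both points and $g$ is defined as above. The same density is a function $g'$ of the smallest $b$-cell containing both points.

Let $I\ne[0,1)$ be an $a$-cell and $N$ the smallest $b$-cell containing it. Pairs of points just inside the two ends of $I$ show that $g(I)=g'(N)$. By independence $|N|\ne|I|$, so some endpoint of $I$ is interior to $N$. Move the corresponding point just across that endpoint. The smallest $b$-cell is still $N$, but the smallest $a$-cell becomes a fixed proper ancestor $I^*$ of $I$. Both sets of pairs have positive measure, so $g(I)=g(I^*)$.

By induction $g$ is constant. For a child $L$ of $I$, the equation $g(L)=g(I)$ reads
$$\frac{u(L)+1}{u(L)}\cdot\frac{s(L)}{s(L)+1}=1,$$
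which is (2.1).

If $a^i=b^j=d$, the aggregation property of the Dirichlet distribution makes every Polya tree prior in base $d$ a Polya tree prior in bases $a$ and $b$. Take $u\equiv1$. □

## 4. Local comparison of two priors

In sections 4–6, the bases $a$ and $b$ are independent, $Q$ is a balanced prior which splits in base $a$, and $P$ is a prior which splits in base $b$. The symbols $E$, $m$ and $r_I$ refer to $Q$. Positive constants $c,C$ depend only on $a,b,p$ and may change from line to line.

Let $\rho(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$ be the Hellinger affinity. It vanishes exactly when $\mu\perp\nu$, and it is multiplicative over products. The metric $h=(2-2\rho)^{1/2}$ is subadditive over products and does not increase under measurable maps. By the Schwarz inequality,
$$\Big|\int f\,d\mu-\int f\,d\nu\Big|\le h(\mu,\nu)\Big(2\int f^2\,d(\mu+\nu)\Big)^{1/2}.\tag{4.1}$$
If $0\le f\le1$, applying this to $f-\frac12$ bounds the left side by $h(\mu,\nu)$.

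Let $I$ be an $a$-cell of level $n$, and let $k$ be the least integer with $b^k\ge a^{n+2}$. For each division point $z$ of $I$, let $J_z$ be the $b$-cell of level $k$ containing $z$. Then $J_z\subset K_z\cup K_z'$. The extent to which these cells straddle the division points is measured by
$$\eta(I)=\min_z\ \min\{m_I(J_z\cap K_z),\ m_I(J_z\cap K_z')\}.$$
Bounds involving negative powers of $\eta(I)$ are void when $\eta(I)=0$.

The *markers* of $I$ are the endpoints of its grandchildren and of the $J_z$. There are at most $2a^2$ of them. Let $T_I$ be the vector of $\theta_I$-masses of the intervals into which the markers cut $I$. Let $H(I)$ be the Hellinger distance between the laws of $T_I$ under $P$ and $Q$.

Finally, let $N(I)$ be the smallest $b$-cell containing $I$. A sequence of $a$-cells is *separated* if, for each term $I$, no marker of an earlier term is interior to $N(I)$.

**Lemma 4.1.** *Suppose $\rho=\rho(P,Q)>0$. The sum of $H(I)^2$ over a separated sequence is at most $2\log(1/\rho)$. The sum over all $a$-cells of one level is at most $2(b+2)\log(1/\rho)$.*

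*Proof.* Under either prior, $T_I$ is a function of the splitting vectors of those cells, in the relevant base, which lie in $N(I)$ and have a marker of $I$ in their interior. For different terms of a separated sequence these sets of cells are disjoint. So the $T_I$ are independent under both priors, and
$$\rho\le\prod(1-H(I)^2/2).$$
This proves the first assertion.

Now list the cells of level $n$ in order of decreasing $|N(I)|$. Suppose an earlier cell $I'$ has a marker interior to $N(I)$. Then $I'$ meets $N(I)$ but lies in no child of $N(I)$. So its interior contains one of the $b+1$ endpoints of these children. There are therefore at most $b+1$ such cells $I'$ for each $I$. Assigning the cells in order, we can divide the list into $b+2$ separated sequences. □

The next lemma is the only place in sections 4–6 where independence of the bases is used. Write $\|y\|$ for the distance from $y$ to the nearest integer.

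**Lemma 4.2.** *For all $n$ and all $t>0$,*
$$m\{x:\eta(I_n(x))<t\}\le C(t^c+e^{-cn}).$$

*Proof.* We first show that, for every integer $M\ne0$,
$$m\{x:\|Mx\|\le\kappa\}\le C\kappa^c.\tag{4.2}$$
We may assume $\kappa<1/(2a)$. Let $j$ be least with $a^j\ge|M|$. Within a cell of level $j$, the set consists of at most two intervals of relative length at most $2a\kappa$. It is covered by at most six descendants lying $d=\lfloor\log_a(1/(2a\kappa))\rfloor$ levels down. Each of these has conditional $m$-measure at most $(1-p)^d$, and (4.2) follows.

Let $\beta=b^k/a^{n+1}$, so that $\beta<ab$, and let $D$ be its denominator in lowest terms. The vectors of prime exponents of $a$ and $b$ are linearly independent. Hence the absolute values of the prime exponents of $\beta$ have sum at least $cn$. The product of its numerator and denominator is thus at least $2^{cn}$, and so $D^2\ge2^{cn}/(ab)$.

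Let $D^{-2}<\varepsilon<1$. Call a cell of level $n$ *bad* if $\|b^kz\|<\varepsilon$ for one of its division points $z$. If $I$ is not bad, each $J_z$ extends at least $(\varepsilon/b)a^{-n-2}$ to each side of $z$. On each side it then contains a descendant of $I$ lying $2+\lceil\log_a(b/\varepsilon)\rceil$ levels down. By balance,
$$\eta(I)\ge c\varepsilon^C.\tag{4.3}$$

By Dirichlet's approximation theorem, there are integers $q,l$ with $1\le q\le\varepsilon^{-1/2}$ and $|q\beta-l|\le\varepsilon^{1/2}$. Put $M=qb^k-la^{n+1}$. Then $|M|\le a^{n+1}\varepsilon^{1/2}$, and $M\ne0$ because $q<D$. If $z$ makes a cell bad, then, since $a^{n+1}z$ is an integer,
$$\|Mz\|=\|qb^kz\|\le\varepsilon^{1/2}.$$
So $\|Mx\|\le(a+1)\varepsilon^{1/2}$ throughout that cell. By (4.2), the bad cells have total measure at most $C\varepsilon^c$.

To finish, take $\varepsilon$ to be the larger of $2D^{-2}$ and the value for which the right side of (4.3) equals $t$. If this is at least 1, the assertion is trivial. □

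**Lemma 4.3.** *If $P$ and $Q$ are not mutually singular, then for $m$-almost every $x$,*
$$\eta(I_n(x))^{-4}H(I_n(x))\le n^{-2}\quad\text{for all large }n.$$

*Proof.* By Lemma 4.2 and the Borel–Cantelli lemma, there is a constant $A$ such that, almost everywhere, $\eta(I_n(x))\ge n^{-A}$ eventually. By Lemma 4.1, only $O(n^{8A+4})$ cells of level $n$ have $H(I)>n^{-4A-2}$. Each has measure at most $(1-p)^n$. Apply the Borel–Cantelli lemma again. □

## 5. Singularity of splitting priors

Here is an approximate form of the first step in the proof of Theorem 3.1.

**Lemma 5.1.** *For every $a$-cell $I$, $e(I)\le C\eta(I)^{-2}H(I)$.*

*Proof.* Let $A=J_z\cap K_z$ and $A'=J_z\cap K_z'$, and let $B\ne K_z,K_z'$ be a grandchild of $I$. Consider
$$E[\theta_I(A)\theta_I(B)]\,E\theta_I(A')-E[\theta_I(A')\theta_I(B)]\,E\theta_I(A).$$
If the expectations are taken under $P$ instead, this vanishes by (2.2) for $J_z$. Each integrand is a function of $T_I$ with values in $[0,1]$, so under $Q$ the expression has absolute value at most $4H(I)$. By (3.1) it equals
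$$m_I(A)\,m_I(A')\,m_I(B)\,\big(r_I(K_z,B)-r_I(K_z',B)\big).$$
The product of the first three factors is at least $\eta(I)^2p^2$. □

**Theorem 5.1.** *Let $a$ and $b$ be independent. Suppose a balanced prior $Q$ which splits in base $a$ is not singular to some prior which splits in base $b$. Then, $Q$-almost surely, the continuous part of $\theta$ is absolutely continuous with respect to $m$.*

*Proof.* Fix $x$ as in Lemma 4.3, and let $\gamma_n=\gamma(I_n(x))$. By Lemma 5.1, $e(I_n(x))=O(n^{-2})$. We have $d_n=r_{I_n}(I_{n+1},I_{n+1})$. Also $\sum_{L'}m_I(L')r_I(L,L')=1$, where $L'$ runs over all children of $I$. So Lemma 3.1 gives
$$p_nd_n+(1-p_n)\gamma_n=1+O(n^{-2}),\tag{5.1}$$
$$0\le(d_n-1)\gamma_{n+1}=\gamma_n-\gamma_{n+1}+O(n^{-2}).\tag{5.2}$$
By (5.2), the positive sequence $\gamma_n$ converges, and $\sum(d_n-1)\gamma_{n+1}<\infty$.

If the limit is positive, (B) holds. If it is zero, (5.1) shows that $p_nd_n\to1$. Since $p_n\le1-p$, it follows that $d_n-1\ge p$ eventually. Hence $\sum\gamma_n<\infty$, and (A) holds by (5.1). Now use Lemma 2.2. □

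**Corollary 5.1.** *Let $a$ and $b$ be independent. If the splitting vectors of $Q$ in base $a$ are independent, identically distributed and nonconstant, with positive coordinates, then $Q$ is singular to every prior which splits in base $b$.*

*Proof.* Otherwise the preceding proof shows that, almost everywhere, $\gamma_n\to0$ or $d_n\to1$. But $\gamma_n$ is a positive constant. Also $d_n$ is a fixed function of the $(n+1)$st digit of $x$ and exceeds 1 for at least one digit. Under $m$, every digit occurs infinitely often. □

## 6. Singularity of Polya tree priors

Let $Q$ now be a balanced Polya tree prior. Theorem 5.1 leaves open the case of very large urns, in which $\theta$ has a density. The errors in (5.1) and (5.2) may then exceed all the variances involved. We need a bound, uniform in the sizes of the urns, on the failure of (2.1). Put
$$\Delta(L)=\min\{1,\ |1-u(L)/s(L)|\}.$$

Fix a cell $I$ with $\eta=\eta(I)>0$, and write $H=H(I)$. Fix a division point $z$ of $I$, and drop the subscript from $J_z,K_z,K_z'$. Let $L\supset K$ and $L'\supset K'$ be the children which meet at $z$. Define
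$$Z=\log\frac{\theta(J\cap K)}{\theta(J\cap K')},\qquad R=\big(\theta_I(L\setminus K),\ \theta_I(L'\setminus K'),\ \theta_I(K\setminus J),\ \theta_I(K'\setminus J)\big).$$
Both are functions of $T_I$, and they are independent under $P$ by (2.2). By the triangle inequality, their laws under $Q$ satisfy
$$h(Q_{Z,R},\,Q_Z\times Q_R)\le3H.\tag{6.1}$$

Set $W=\theta_I(K)$, $W'=\theta_I(K')$, $Y=\theta_K(J)$ and $Y'=\theta_{K'}(J)$. Then
$$Z=\log(W/W')+\log(Y/Y').$$
Under $Q$, the variables $Y,Y',V_I,V_L,V_{L'}$ are independent. The last three determine $W$ and $W'$, and $EY,EY'\ge\eta$. Let
$$t=\min\{s(I),s(L),s(L')\},\qquad\sigma=t^{-1/2}+t^{-1}.$$
Each of $W$, $W'$ and $\theta_I(L\setminus K)$ is a product of two independent beta variables. Each has mean at least $p^2$ and standard deviation at most $(1+t)^{-1/2}$.

The first lemma describes exactly how an observation in $L\setminus K$ changes the law of $Z$.

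**Lemma 6.1.** *Let $G=\theta_I(L\setminus K)/m_I(L\setminus K)-1$, $u=u(L)$ and $s=s(L)$. Let $\xi$ be a standard exponential variable independent of $\theta$. For every bounded Borel function $\varphi$,*
$$E[\varphi(Z)G]=\Big(\frac su-1\Big)E\big[\varphi(Z)-\varphi(Z-\xi/s)\big].$$

*Proof.* By uniqueness of Fourier transforms, it suffices to take $\varphi(y)=e^{\tau y}$ with $\tau$ imaginary. Put $U=V_L(K)$. Then $e^{\tau Z}$ is the product of three independent factors: $(V_I(L)/V_I(L'))^\tau$, $U^\tau$, and a function of $(V_{L'},Y,Y')$.

The weight $1+G$ is the normalization of $V_I(L)(1-U)$. By the Dirichlet integral, this weight multiplies the mean of the first factor by $(u+\tau)/u$ and that of the second by $s/(s+\tau)$. It does not affect the third. Therefore
$$E[e^{\tau Z}G]=Ee^{\tau Z}\Big(\frac{(u+\tau)s}{u(s+\tau)}-1\Big)=\Big(\frac su-1\Big)Ee^{\tau Z}\Big(1-\frac s{s+\tau}\Big).$$
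Finally, $Ee^{-\tau\xi/s}=s/(s+\tau)$. □

This identity is useful only if $Z$ is not too diffuse, and we know nothing about the urns which produce $Y$ and $Y'$. However, when $t$ is large, $Z$ can be nearly recovered from $R$. By (6.1), this forces some concentration.

**Lemma 6.2.** *If $H\le\eta^2/48$, there is an interval of length $C\eta^{-2}\sigma$ which contains $Z$ with $Q$-probability at least $\eta^2/16$.*

*Proof.* The event $\Omega=\{Y\ge\eta/2,\ Y'\ge\eta/2\}$ has probability at least $\eta^2/4$ and is independent of $(W,W')$.

Suppose first that $t^{-1/2}>p^2\eta/16$. On $\Omega$,
$$|\log(Y/Y')|\le2/\eta\le C\eta^{-2}\sigma.$$
The logarithm of a beta variable with first parameter $v$ has variance at most $(\log\Gamma)''(v)\le v^{-1}+v^{-2}$. Now $\log(W/W')$ is a signed sum of four such logarithms, each with $v\ge pt$. So it lies within $C\sigma$ of its mean with probability at least $1/2$. This proves the lemma in the first case.

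Suppose next that $t^{-1/2}\le p^2\eta/16$. Define a function of $R$ by
$$\hat Z=\log\frac{EW-\theta_I(K\setminus J)}{EW'-\theta_I(K'\setminus J)}=\log\frac{WY+(EW-W)}{W'Y'+(EW'-W')},$$
setting $\hat Z=0$ unless numerator and denominator are positive. With probability at least $1/2$, both $|W-EW|$ and $|W'-EW'|$ are at most $2t^{-1/2}\le p^2\eta/8$. If $\Omega$ also occurs, then $WY$ and $W'Y'$ are at least $p^2\eta/4$. Hence
$$Q\{|Z-\hat Z|\le C\eta^{-1}t^{-1/2}\}\ge\eta^2/8.$$
By (6.1), the same event has probability at least $\eta^2/16$ under $Q_Z\times Q_R$. By Fubini's theorem, this remains true for some fixed value of $\hat Z$. □

**Lemma 6.3.** *For every $a$-cell $I$ and every child $L$ of $I$,*
$$\Delta(L)\le C\eta(I)^{-4}H(I).$$

*Proof.* Every child is adjacent to a division point, so it suffices to treat the children $L,L'$ above. Since $\Delta\le1$, we may assume $H\le\eta^2/48$.

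Let $[y,y+\ell]$ be the interval of Lemma 6.2, with $\ell=C\eta^{-2}\sigma\ge1/t\ge1/s$. Let $\varphi$ be 0 to the left of $y-\ell$, 1 to the right of $y+\ell$, and linear in between. The difference $\varphi(Z)-\varphi(Z-\xi/s)$ is nonnegative. It is at least $1/(2s\ell)$ when $Z\in[y,y+\ell]$ and $\xi\ge1$. So Lemma 6.1 gives
$$|E[\varphi(Z)G]|\ge c\,\eta^2\ell^{-1}\Big|\frac1u-\frac1s\Big|.$$
On the other hand, $G$ is a function of $R$ with mean zero. By (4.1) and (6.1),
$$|E[\varphi(Z)G]|\le6H(EG^2)^{1/2}\le CH(1+t)^{-1/2}.$$
Since $\sigma(1+t)^{-1/2}\le2/t$, we obtain
$$\Big|\frac1{u(L)}-\frac1{s(L)}\Big|\le\frac\varepsilon t,\qquad\text{where }\varepsilon=C\eta^{-4}H.\tag{6.2}$$
By symmetry (6.2) also holds for $L'$.

We may assume $\varepsilon\le1/2$. Both $u(L)$ and $u(L')$ lie between $p\,s(I)$ and $s(I)$. Thus (6.2) and the definition of $t$ give
$$\frac1t\le\frac1{p\,s(I)}+\frac1{2t},$$
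so that $t\ge p\,s(I)/2$. Multiplying (6.2) by $u(L)$ now yields $\Delta(L)\le2\varepsilon/p$, and likewise for $L'$. □

**Theorem 6.1.** *Let $a$ and $b$ be independent. Suppose a balanced Polya tree prior $Q$ in base $a$ is not singular to some prior which splits in base $b$. Then $s(I_n(x))/m(I_n(x))$ has a finite positive limit for $m$-almost every $x$, and $\theta$ is $Q$-almost surely discrete.*

*Proof.* By Lemmas 4.3 and 6.3, $\sum\Delta(I_n(x))<\infty$ almost everywhere. Since
$$\frac{s(I_{n+1})}{m(I_{n+1})}=\frac{s(I_n)}{m(I_n)}\cdot\frac{s(I_{n+1})}{u(I_{n+1})},$$
the first assertion follows. Hence $s(I_n)=O((1-p)^n)$. For a Polya tree,
$$1-p_nd_n=\frac{(1-p_n)s(I_n)}{s(I_n)+1}.$$
So (A) holds almost everywhere, and Lemma 2.2 applies. □

Call a Polya tree *homogeneous* if $u(L)$ is a number $u_n>0$ depending only on the level $n$ of $L$. This covers $u_n=1$ and the familiar choice $u_n=n^2$ of Lavine (1992). Homogeneous trees are balanced, and their predictive distribution is Lebesgue measure. Let $F_\alpha$ be the Ferguson distribution whose parameter is $\alpha$ times Lebesgue measure.

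**Theorem 6.2.** *Let $a$ and $b$ be independent. The following are equivalent for a homogeneous Polya tree prior $Q$ in base $a$.*

*(a) Some prior which splits in base $b$ is not singular to $Q$.*

*(b) $\sum a^n(a^nu_n-\alpha)^2<\infty$ for some $\alpha>0$.*

*(c) $Q$ and $F_\alpha$ are mutually absolutely continuous for some $\alpha>0$.*

*Proof.* (a) ⇒ (b). We construct a separated sequence containing a fixed fraction of every deep level. By Lemma 4.2 there is an $\eta_0>0$ such that, for large $n$, at most $a^n/4$ cells of level $n$ have $\eta(I)<\eta_0$.

For large $n$, choose $j$ with $4a^{-n}<b^{-j}\le4ba^{-n}$. A cell of level $n$ with $|N(I)|>4ba^{-n}$ has a multiple of $b^{-j}$ in its interior, so there are at most $a^n/4$ such cells. Thus at least half the cells of level $n$ satisfy
$$\eta(I)\ge\eta_0,\qquad|N(I)|\le4ba^{-n}.\tag{6.3}$$

Let $\kappa=1/(100a^2b)$. Starting at a large level, choose $\lfloor\kappa a^n\rfloor$ cells satisfying (6.3) from each level $n$ in turn, one at a time, keeping the sequence separated. This is always possible. At most $2\kappa a^n$ cells have been chosen, each has at most $2a^2$ markers, and each marker excludes at most $8b$ candidates. Fewer than $a^n/2$ candidates are therefore excluded.

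Put $\alpha_n=a^nu_n$. Every cell $L$ of level $n$ has
$$\Delta(L)=\Delta_n=\min\{1,|1-\alpha_n/\alpha_{n+1}|\}.$$
Lemmas 4.1 and 6.3 give $\sum a^n\Delta_n^2<\infty$. So $\alpha_n$ tends to some $\alpha\in(0,\infty)$, and
$$a^{n/2}|\alpha_n-\alpha|=O\Big(\sum_{i\ge0}a^{-i/2}\,a^{(n+i)/2}\Delta_{n+i}\Big).$$
The right side is square summable in $n$ by Minkowski's inequality.

(b) ⇒ (c). Both priors are product measures in the coordinates $V_I$. At each of the $a^{n-1}$ cells of level $n-1$, the factors are symmetric Dirichlet laws with parameters $v=\alpha_na^{-n}$ and $v'=\alpha a^{-n}$. The negative logarithm of their affinity is
$$\tfrac12f(v)+\tfrac12f(v')-f\big(\tfrac12(v+v')\big),\qquad f(v)=a\log\Gamma(v)-\log\Gamma(av).$$
Since $f''(v)\le a(v^{-1}+v^{-2})$, this is $O((\alpha_n-\alpha)^2)$. By (b), the product of all the affinities is positive. Kakutani (1948) showed that products of equivalent factors are equivalent under this condition.

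(c) ⇒ (a). The prior $F_\alpha$ splits in base $b$. □

**Corollary 6.1.** *Two homogeneous Polya tree priors in independent bases are mutually singular unless both are equivalent to the same $F_\alpha$.*

*Proof.* If they are not singular, Theorem 6.2 makes them equivalent to $F_\alpha$ and $F_{\alpha'}$ respectively. Under $F_\alpha$, the number of distinct values among $X_1,\dots,X_n$ is almost surely asymptotic to $\alpha\log n$ (Korwar and Hollander (1973)). So $F_\alpha\perp F_{\alpha'}$ unless $\alpha=\alpha'$. □

## 7. An absolutely continuous Polya tree in two bases

In this section we allow $u(L)=0$, as Mauldin, Sudderth and Williams (1990) do. Such a cell receives no mass, and the urns inside it are irrelevant.

Some $a$-cells almost coincide with $b$-cells. Deleting the slivers by which they differ makes them coincide, and the urns can then be refilled in both trees at once. At suitable levels, cells which match to within a relative error $w$ occupy a set of measure about $w$, while their slivers have measure of order $w^2$.

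**Theorem 7.1.** *Let $a$ and $b$ be independent, and let $0<\varepsilon<1$. If zero parameters are allowed, there is a prior which is a Polya tree prior in both bases and is concentrated on absolutely continuous distributions. Its predictive distribution is uniform on a set of Lebesgue measure greater than $1-\varepsilon$.*

*Proof.* Let $w_j=\varepsilon/(10j)$. Choose increasing integers $n_j,k_j$ with $|b^{k_j}/a^{n_j}-1|\le w_j$, and put
$$M_j=b^{k_j}-a^{n_j},\qquad G_j=\{x:\|M_jx\|\le w_j\}.$$
Such choices exist because $\log a/\log b$ is irrational. We can also make $|M_j|$ as large as we please, by taking a closer approximation and doubling its exponents, since $|b^{2k}-a^{2n}|\ge a^n$.

The set $G_j$ has measure $2w_j$ and period $1/|M_j|$. Take $|M_j|$ so large that $G_j$ fills at least a fraction $w_j$ of each interval into which the earlier sets cut $[0,1)$. Since $\sum w_j=\infty$, almost every $x$ belongs to infinitely many $G_j$.

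Say that an $a$-cell $I$ of level $n_j$ is *selected at stage $j$* if it meets $G_j$. Then $\|M_jx\|\le2w_j$ on the closure of $I$. So the selected cells have total length at most $4w_j$, and both endpoints $y$ of $I$ satisfy $\|b^{k_j}y\|\le2w_j$. Consequently there is a $b$-cell $J(I)$ of level $k_j$ with
$$|I\,\triangle\,J(I)|\le4w_jb^{-k_j}\le5w_j|I|.$$
Delete all these symmetric differences from $[0,1)$. Their total measure is at most $20\sum w_j^2<\varepsilon$. Let $m$ be the uniform distribution on what remains.

Choose $l_j$ so large that, outside a set of $m$-measure $2^{-j}$, every point lies in a cell selected at some stage $i>j$ with $n_i\le l_j$. Put $\lambda_j=(2a)^{l_j}$.

Let $\theta^{(0)}$ have the Ferguson distribution with parameter $m$. To obtain $\theta^{(j)}$ from $\theta^{(j-1)}$, consider each cell $I$ selected at stage $j$ with $m(I)>0$. Keep its mass, but replace its conditional distribution by an independent one, drawn from the Ferguson distribution with parameter $\lambda_jm(\,\cdot\cap I)$.

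Every $\theta^{(j)}$ has mean $m$, and $m(I\triangle J(I))=0$. So the operation is almost surely unchanged if $J(I)$ is used in place of $I$. By induction, $\theta^{(j)}$ has a Polya tree prior in both bases.

The mass of any given cell, in either base, changes at only finitely many stages, and so does its urn. Hence $\theta^{(j)}$ converges weakly, almost surely, to a random measure $\theta$ with mean $m$. Since $m$ is continuous, $\theta$ almost surely charges no endpoint of a cell. Its cell masses are therefore the eventual ones, and its law is a Polya tree prior in both bases.

It remains to check (B) in base $a$. Given $x$ and $n$, let $j$ be the last stage with $n_j\le n$ at which $x$ lies in a selected cell. Then $s(I_n(x))=\lambda_jm(I_n(x))$. For $m$-almost every $x$, we have $j\to\infty$ as $n\to\infty$, and the Borel–Cantelli lemma gives $n<l_j$ for all large $n$. By the Lebesgue density theorem, $p_n\to1/a$ and $m(I_n(x))\ge a^{-n}/2$ eventually. Thus $s(I_n(x))\ge2^{n-1}$ eventually, and
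$$d_n-1=\frac{1-p_n}{p_n(s(I_n(x))+1)}$$
is summable. By Lemma 2.2, $\theta\ll m$ almost surely. □

## 8. Remarks

The measure $\theta$ is almost surely a function of $X_1,X_2,\dots$. So mutually singular priors give mutually singular laws for the exchangeable sequence. In particular, the draws from a balanced binary Polya tree with continuous realizations distinguish it, with probability one, from any given ternary Polya tree.

In sections 5 and 6 there is no need to assume that every interval has positive mass under the competing prior $P$. If $P$ is not singular to $Q$, this event has positive $P$-probability. It is the event that every splitting vector has positive coordinates, so conditioning on it preserves independence.

Three questions are not settled here. We have a necessary and sufficient condition for singularity only for homogeneous trees. The example of section 7 uses zero parameters, so it does not decide whether balance can be replaced in Theorem 6.1 by positivity of all the parameters. Finally, Lemma 4.1 uses independence between cells of the same level, and we have not treated tailfree priors in which only different levels are independent.
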